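# The spanning tree problem with one linearised square: complete descriptions and their coefficients

Claude

*Autonomous unpublished manuscript*

*Keywords:* Polyhedral combinatorics; Complete description; Spanning tree problem; Quadratic zero–one problem

**Abstract.** The spanning tree polytope with one linearised product of two edge variables has a complete description with coefficients $0,\pm1$, whether or not the two edges are adjacent. We replace the two edges by an arbitrary edge set $A$ and linearise the square of the number of tree edges in $A$. Now the shape of $A$ matters. If $A$ is a star, we give an explicit complete description in which the new variable has coefficient at most 2. For all other sets of sufficiently large rank, in sufficiently large complete graphs, we determine the coefficient required in an integral description up to a constant factor in the exponent. For a matching with $m$ edges it is $3^{m/3-O(\sqrt m)}$, and no set of $m$ edges requires more than $3^{m/3}$.

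## 1. Introduction and models

Let $G=(V,E)$ be the complete graph $K_n$. By a theorem of Edmonds [3], the convex hull $P$ of the incidence vectors $\chi^T$ of its spanning trees is given by

$$x(E)=n-1,\qquad x(E(S))\le |S|-1\quad(\emptyset\ne S\subseteq V),\qquad x\ge0, \tag{1}$$

where $E(S)$ is the set of edges inside $S$.

As a step towards the quadratic spanning tree problem, Buchheim and Klein proposed adding a single variable $y=x(e)x(e')$. The resulting polytope was described by Fischer and Fischer [5] and by Buchheim and Klein [2]. Coefficients $0,\pm1$ suffice both in the *connected case*, where $e$ and $e'$ share a node, and in the *unconnected case*. Fischer, Fischer and McCormick extended this to matroids with nested monomials [6] and with all monomials on a given set of elements [7]. Walter [10] treated bipartite matchings with one product.

On binary points, $x(e)x(e')$ and $\frac12(x(e)+x(e'))^2$ differ by a linear function. So the quadratic term of [2,5] is also the smallest nontrivial square, and we ask what happens for larger ones. Fix a set $A\subseteq E$ of $m\ge2$ *red* edges and call the other edges *blue*. The problem

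$$\text{minimise}\quad c(T)+\bar c\binom{|T\cap A|}{2}\qquad\text{subject to}\quad T\text{ is a spanning tree of }G$$

leads to the polytope

$$Q(G,A):=\operatorname{conv}\Big\{(x,y)=\Big(\chi^T,\tbinom{|T\cap A|}{2}\Big): T\text{ a spanning tree of }G\Big\}.$$

For $m=2$ this is the polytope of [2,5]. For every $A$ the problem is solvable in polynomial time, because a cheapest tree with a given number of red edges can be found efficiently [8]. The polytope is a projection of a face of the one in [7], which has $2^m-m-1$ additional variables. Its description in the variables $(x,y)$ does not seem to have been studied.

We first consider the connected case, in which $A$ is a star, *i.e.*, $A\subseteq\delta(v)$ for a node $v$. For a family $\mathcal V$ of disjoint nonempty subsets of $V\setminus\{v\}$, let $A_{\mathcal V}$ be the set of red edges that meet no member of $\mathcal V$, and put

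$$h_x(\mathcal V):=x(A_{\mathcal V})+\sum_{S\in\mathcal V}\big(|S|-1-x(E(S))\big).$$

**Theorem 1.** *If $A\subseteq\delta(v)$, then $Q(G,A)$ is completely described by (1) and*

$$y\ge k\,x(A)-\tbinom{k+1}{2},\qquad k=0,\dots,m-1, \tag{2}$$

$$2y\le(q_1-1)\,x(A)+\sum_{i=1}^{t-1}(q_{i+1}-q_{i-1})\,h_x(\mathcal V_i), \tag{3}$$

*where (3) ranges over all integers $0=q_0<q_1<\dots<q_t=m$ and all such families $\mathcal V_i$ with $|\mathcal V_i|=q_i$.*

We derive this from a theorem of Bérczi and Frank on branchings [1].

Our main result says that stars are exceptional. Let $\kappa(G,A)$ be the least number such that $Q(G,A)$ is described by finitely many integral inequalities in which the coefficient of $y$ has absolute value at most $\kappa(G,A)$. Regarding $A$ as a fixed graph, put $\kappa(A):=\sup_n\kappa(K_n,A)$. The *rank* of an edge set is the size of a largest forest in it. We write

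$$r:=\operatorname{rank}(A),\qquad s:=\min_{v\in V}\operatorname{rank}(A\setminus\delta(v)).$$

Thus $s$ measures the distance of $A$ from a star, and $s=0$ implies $\kappa(A)\le2$.

**Theorem 2.**

(a) *Every $A$ satisfies $\kappa(A)\le3^{r/3}$. If $s\ge1$, then also $\kappa(A)\le(2r/s)^{5s}$.*

(b) *If $s\ge1$ and $r\ge120$, then $\kappa(A)\ge(2r/s)^{s/600}$.*

(c) *If $A$ is a matching, then $\kappa(A)\ge3^{m/3-O(\sqrt m)}$.*

*The lower bounds hold for $\kappa(K_n,A)$ whenever $n\ge Cr$, where $C$ is an absolute constant.*

Hence $\kappa$ is bounded on a family of sets $A$ exactly if its non-stars have bounded rank, and it is polynomially bounded in $r$ exactly if $s$ is bounded. A star with one further disjoint edge already needs unbounded coefficients. Two disjoint stars of equal size need exponential ones. The constants $5$ and $1/600$ are not optimised, but the base $3^{1/3}$ is best possible. We do not list the facets for $s\ge1$.

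The closest lower bound we know of is due to Nägele, Nöbel and Zenklusen [9]. They showed that another tractable problem involving a count of red edges, odd-red bipartite perfect matching, needs coefficients of at least linear size.

## 2. Notation and previous results

We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. The definitions of $Q$ and $\kappa$ also apply to connected multigraphs with red and blue edges. For $c\in\mathbb R^E$ and $\mu\in\mathbb R$ let

$$c_\mu:=c-\mu\chi^A,\qquad f_c(\mu):=\min_T c_\mu(T).$$

A minimiser is an *MST at $\mu$*. The function $f_c$ is concave and piecewise linear. A value $\mu$ is a *breakpoint* of $f_c$ exactly if two MSTs at $\mu$ have different numbers of red edges. Two edges are *tied at $\mu$* if exchanging one for the other turns some MST at $\mu$ into another one.

The following properties of the greedy algorithm are standard, see [3,8].

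**Lemma 3.** (a) *Two distinct edges are tied at $\mu$ if and only if they have the same $c_\mu$-weight and lie on a common cycle of edges of that weight after all lighter edges are contracted. The difference of the incidence vectors of two MSTs at $\mu$ is a sum of vectors $\chi^e-\chi^{e'}$ with $e,e'$ tied at $\mu$.*

(b) *Let $T,T'$ be the greedy trees at $\mu<\mu'$, with equal weights ordered by a fixed order of $E$. Then $T'\setminus T$ is red and $T\setminus T'$ is blue.*

Two parallel edges count as a cycle. We call a tree *tight* for an inequality if its vertex of $Q$ satisfies the inequality with equality.

**Lemma 4.** *Let $y\le c^\top x+b$ be valid for $Q$ and let $k\in\mathbb Z$. There is a tight tree with $k$ red edges if and only if $f_c(k-\frac12)=-b-k^2/2$. In that case these trees are exactly the MSTs at $k-\frac12$.*

**Proof.** A tree $T$ with $j$ red edges satisfies

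$$c_{k-1/2}(T)\ge\tbinom j2-b-(k-\tfrac12)j=-b-\tfrac12k^2+\tfrac12(j-k)^2,$$

with equality exactly if $T$ is tight. ∎

**Lemma 5.** *For every $A$ and $x\in P$, the least $y$ with $(x,y)\in Q(G,A)$ is the least $y$ satisfying (2).*

**Proof.** Inequality (2) is valid, and it is tight for trees with $k$ or $k+1$ red edges. Adjacent vertices of $P$ differ by one exchange, so $x(A)$ changes by at most one along an edge of $P$. Therefore all vertices of $\{x\in P:k\le x(A)\le k+1\}$ are such trees. ∎

**Lemma 6.** *Let $H$ be a connected multigraph with red edge set $A_H$. Suppose that, for some $A'\subseteq A$, a map $\pi$ from the nodes covered by $A'$ to $V(H)$ induces a bijection $A'\to A_H$. Then $\kappa(K_n,A)\ge\kappa(H,A_H)$ for all $n\ge2r+|V(H)|+|E(H)|$.*

**Proof.** The set $A$ covers at most $2r$ nodes. On other nodes of $K_n$ place a copy of $V(H)$, and represent each blue edge of $H$ by a path of length two with its own inner node. Fix the following variables to one:

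- one edge of each of these paths;
- the edge $u\pi(u)$ for each node $u$ covered by $A'$;
- one edge from each remaining node to $V(H)$.

Leave $A'$ and the second edges of the paths free, and fix all other edge variables to zero. The resulting face is a copy of $Q(H,A_H)$. Substituting the fixed values into a description keeps it integral and does not change the coefficients of $y$. ∎

Finally we need the result of Bérczi and Frank. A *branching* in a digraph is a forest in which at most one arc enters each node. Its *roots* are all nodes of the digraph that it does not enter. The number of arcs entering a node set $S$ is denoted by $\varrho(S)$.

**Theorem 7 ([1]).** *Let $D$ be a digraph on $n$ nodes, possibly with parallel arcs, and let $\nu_1,\dots,\nu_N\in[n]$. There are $N$ arc-disjoint branchings in $D$ with $\nu_1,\dots,\nu_N$ roots if and only if*

$$\sum_{S\in\mathcal V}\varrho(S)\ge\sum_{i=1}^N(|\mathcal V|-\nu_i)^+$$

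*for every family $\mathcal V$ of disjoint nonempty node sets.*

## 3. Complete description in the connected case

In this section $A\subseteq\delta(v)$. We first translate Theorem 7 into a statement about random spanning trees.

**Lemma 8.** *Let $x\in P$ and a probability vector $(z_0,\dots,z_m)$ be rational. There is a random spanning tree $T$ with $\mathbb E\chi^T=x$ and $\Pr(|T\cap A|=j)=z_j$ for all $j$ if and only if $\sum_j jz_j=x(A)$ and*

$$\sum_j(j-|\mathcal V|)^+z_j\le h_x(\mathcal V) \tag{4}$$

*for all families $\mathcal V$ of disjoint nonempty subsets of $V\setminus\{v\}$.*

**Proof.** A tree $T$ has at most $|S|-|T\cap E(S)|$ edges between $v$ and $S$. Hence $h_{\chi^T}(\mathcal V)\ge|T\cap A|-|\mathcal V|$. As $h_{\chi^T}(\mathcal V)\ge0$ too, the conditions are necessary.

Conversely, choose $N$ such that $Nz$ is integral and $Nx$ is a sum of $N$ incidence vectors of spanning trees. Orient these trees away from $v$, and let $D$ consist of their blue arcs, with multiplicities. Counting in-degrees and using (4), we obtain for every family $\mathcal V$ of $q$ sets avoiding $v$

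$$\sum_{S\in\mathcal V}\varrho(S)=N\big(h_x(\mathcal V)+q-x(A)\big)\ge N\sum_j(q-j)^+z_j.$$

Any family of $q+1$ disjoint node sets contains $q$ sets avoiding $v$. So Theorem 7 gives $N$ disjoint branchings of which $Nz_j$ have $j+1$ roots. Together they have $N(n-1-x(A))$ arcs, so they partition $D$.

The node $v$ is a root of each branching. A node $u\ne v$ is a root of exactly $Nx(vu)$ of them if $vu$ is red, and of none otherwise. Joining $v$ to the other roots of each branching gives $N$ spanning trees, and we choose one of them uniformly at random. ∎

**Proof of Theorem 1.** Let $\varphi$ be convex on $\{0,\dots,m\}$ with $\varphi(m)=0$. Bounding $\varphi$ by its chords between consecutive $q_i$ gives

$$2\sum_{q=1}^{m-1}\varphi(q)\le(q_1-1)\varphi(0)+\sum_{i=1}^{t-1}(q_{i+1}-q_{i-1})\varphi(q_i), \tag{5}$$

with equality if $\varphi$ is linear between consecutive $q_i$. For a tree $T$ with $j$ red edges take $\varphi(q)=(j-q)^+$. The left-hand side is $2\binom j2$, and $\varphi(q_i)\le h_{\chi^T}(\mathcal V_i)$. So (3) is valid.

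By Lemma 5 it remains to find, for each rational $x\in P$, a point $(x,y)\in Q(G,A)$ at which some inequality (3) is tight. Let

$$h(q):=\min\{h_x(\mathcal V):|\mathcal V|=q\},\qquad q=0,\dots,m.$$

Then $h(q)\ge(x(A)-q)^+$ and $h(0)=x(A)$. The singletons formed by the leaves of $A$ show that $h(m)=0$.

Let $\varphi$ be the greatest convex minorant of $h$. It is linear between points $0=q_0<\dots<q_t=m$ at which it equals $h$. Since $\varphi(q)\ge(x(A)-q)^+$, it remains convex when extended by $\varphi(-1)=x(A)+1$ and $\varphi(m+1)=0$. The numbers

$$z_j:=\varphi(j-1)-2\varphi(j)+\varphi(j+1),\qquad j=0,\dots,m,$$

are therefore nonnegative. They sum to one and satisfy $\sum_j(j-q)^+z_j=\varphi(q)$ for $0\le q\le m$. So Lemma 8 applies, and $(x,y)\in Q(G,A)$ for

$$y=\sum_j\tbinom j2z_j=\sum_{q=1}^{m-1}\varphi(q).$$

By equality in (5), inequality (3) is tight for families attaining the minima $h(q_i)$. ∎

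## 4. Upper bounds

Now $A$ is arbitrary. We start by counting the breakpoints of $f_c$ for a fixed $c\in\mathbb R^E$.

The ties at all values $\mu$ that are not breakpoints generate an equivalence relation on $E$, whose parts we call *classes*. Edges tied at such a $\mu$ have the same colour. So all edges of a class have the same colour and the same $c$-weight, and for such $\mu$ the cycles in Lemma 3(a) are monochromatic.

**Lemma 9.** *The number of breakpoints of $f_c$ is at most the number of classes plus $4s$.*

**Proof.** All weights in this proof are $c$-weights. Let $v$ attain the minimum defining $s$, and let $F$ be a minimum weight spanning forest of $A\setminus\delta(v)$. Then $|F|=s$. Write $F_\alpha$ for the set of its edges of weight $\alpha$.

Let $G(\alpha,\beta)$ be the spanning subgraph formed by the red edges of weight at most $\alpha$ and the blue edges of weight at most $\beta$. An argument $\alpha^-$ or $\beta^-$ means that the corresponding bound is strict. The components of these graphs do not change if the red edges outside $F\cup\delta(v)$ are deleted.

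Let $g(\alpha,\beta)$ be the number of components of $G(\alpha^-,\beta)$ minus that of $G(\alpha,\beta)$. At $\mu$, the greedy algorithm selects $g(\alpha,\alpha-\mu)$ red edges of weight $\alpha$ if it prefers blue edges in case of equality. It selects $g(\alpha,(\alpha-\mu)^-)$ of them if it prefers red edges. Hence each breakpoint equals $\alpha-\beta$ for a pair with

$$g(\alpha,\beta)<g(\alpha,\beta^-). \tag{6}$$

We count these pairs.

An *$(\alpha,\beta)$-cluster* is a component of $G(\alpha^-,\beta)$ that does not contain $v$ but is joined to $v$ in $G(\alpha,\beta)$. Then $g(\alpha,\beta)$ is the number of these clusters plus a term $g_0(\alpha,\beta)$. This term is the rank, after contracting $G(\alpha^-,\beta)$, of the edges of $F_\alpha$ outside the component of $v$ in $G(\alpha,\beta)$. It is nonincreasing in $\beta$ and lies between $0$ and $|F_\alpha|$. So $g_0$ drops at no more than $s$ pairs in total.

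At every other pair satisfying (6) the number of clusters drops, so one of the following holds:

- (I) some $(\alpha,\beta^-)$-cluster $K$ is joined to $v$ in $G(\alpha^-,\beta)$;
- (II) some $(\alpha,\beta)$-cluster contains two $(\alpha,\beta^-)$-clusters.

*Pairs of kind (I).* Choose one cluster $K$ for each pair. For fixed $\alpha$ the chosen clusters are disjoint, because a node joined to $v$ in $G(\alpha^-,\beta)$ stays so when $\beta$ grows. At most $2|F_\alpha|$ of them contain an end of an edge of $F_\alpha$.

For any other chosen $K$, the set $R$ of red edges of weight $\alpha$ between $v$ and $K$ is nonempty. We claim that $R$ is a union of classes. Suppose that $vu\in R$ lies on a red cycle as in Lemma 3(a), at a value $\mu$ that is not a breakpoint. The contracted graph is $G(\alpha^-,\gamma^-)$ with $\gamma=\alpha-\mu$. Since $vu$ does not become a loop, $\gamma\le\beta$. So the component $K'$ of $u$ in this graph lies in $K$.

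No edge of $A\setminus\delta(v)$ of weight $\alpha$ leaves $K'$, since otherwise an edge of $F_\alpha$ would. Thus the second edge of the cycle at $K'$ also ends in $v$. The cycle therefore consists of two edges of $R$, which proves the claim.

The sets $R$ of different pairs are disjoint. So the number of pairs of kind (I) is at most the number of red classes plus $2s$.

*Pairs of kind (II).* Fix $\beta$. For a node $u$, let $a(u)\in[-\infty,\infty]$ be the infimum of all $\alpha$ for which $u$ is joined to $v$ in $G(\alpha,\beta)$. The ends of a blue edge of weight at most $\beta$ have the same $a$-value, which we call the value of the edge. The cluster in (II) contains a blue edge of weight $\beta$, and this edge has value $\alpha$. So it suffices to count the values of the blue edges of weight $\beta$.

Let $F^\beta$ consist of the edges $e\in F$ that have an end joined to $v$ in $G(c(e)^-,\beta)$, but no end joined to $v$ in $G(c(e)^-,\beta^-)$. The sets $F^\beta$ are disjoint for different $\beta$. Form an auxiliary graph on the $a$-values, with an edge $a(u)a(u')$ for each $uu'\in F^\beta$. We claim that the values of a blue class of weight $\beta$ lie in one component of this graph.

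Consider a blue cycle of weight $\beta$ as in Lemma 3(a), after contracting $G(\gamma^-,\beta^-)$ with $\gamma=\beta+\mu$. At most one node of the cycle contains $v$. So it suffices to treat two edges that meet a common component $K'$ of $G(\gamma^-,\beta^-)$ with $v\notin K'$.

The component $K'$ is connected by blue edges of weight less than $\beta$, along which $a$ is constant, and by edges of $F$ of weight less than $\gamma$. Let $e=uu'$ be one of the latter, with $a(u)<a(u')$. From $a(u')\le\max\{a(u),c(e)\}$ we get $a(u)<c(e)$. Together with $c(e)<\gamma$ and $v\notin K'$ this gives $e\in F^\beta$, and the claim follows.

The number of values is thus at most the number of blue classes of weight $\beta$ plus $|F^\beta|$. Summing over $\beta$, the number of pairs of kind (II) is at most the number of blue classes plus $s$. Adding the three counts proves the lemma. ∎

**Proof of Theorem 2(a).** By (1) and Lemma 5 we only have to treat the linear pieces of the upper boundary of $Q(G,A)$. These are valid inequalities $y\le c^\top x+b$ whose tight trees affinely span the hyperplane $x(E)=n-1$. Using this equation we may assume that $c(e_0)=0$ for some edge $e_0$. If $\gamma c$ is integral for a positive integer $\gamma$, then so is $\gamma b$. So we have to find a small such $\gamma$.

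Let $k_0<\dots<k_p$ be the numbers of red edges of tight trees. Put $\mu_i=k_i-\frac12$ and $d_i=k_i-k_{i-1}$, so that $\sum_id_i\le r$. By Lemma 4 the tight trees are the MSTs at $\mu_0,\dots,\mu_p$, and no $\mu_i$ is a breakpoint. Let $T_i$ be the greedy tree at $\mu_i$ and $D_i:=\chi^{T_i}-\chi^{T_{i-1}}$. By Lemma 3(b), $D_i$ is a sum of $d_i$ differences of unit vectors.

By Lemma 3(a), the space $\{x:x(E)=0\}$ is spanned by $D_1,\dots,D_p$ and the vectors $\chi^e-\chi^{e'}$ with $e,e'$ tied at some $\mu_i$. Each of these vectors has an integral scalar product with $c$. Choose a basis among them, and add $\chi^{e_0}$ to obtain the rows of a nonsingular matrix $M$. By Cramer's rule, $|\det M|\,c$ is integral.

Expand each row $D_i$ of $M$ into its $d_i$ summands. A matrix whose rows are unit vectors or differences of unit vectors is totally unimodular. Hence

$$|\det M|\le\prod_{i:\ D_i\text{ is a row of }M}d_i. \tag{7}$$

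Since $d\le3^{d/3}$ for all positive integers $d$, we obtain $\kappa(A)\le3^{r/3}$.

Now let $s\ge1$. The vectors $\chi^e-\chi^{e'}$ above have $e$ and $e'$ in the same class. Comparing dimensions shows that there are at most $p+1$ classes, so by Lemma 9 there are at most $p+4s+1$ breakpoints. Each of the $p$ intervals $(\mu_{i-1},\mu_i)$ contains a breakpoint. Therefore at most $4s+1\le5s$ of them contain more than one.

Suppose that $(\mu_{i-1},\mu_i)$ contains only one breakpoint $\tau$. Then $T_{i-1}$ and $T_i$ are both MSTs at $\tau$, and

$$\tau=\frac{\binom{k_i}2-\binom{k_{i-1}}2}{d_i}=\frac{k_i+k_{i-1}-1}2.$$

By Lemma 3(a), $D_i$ is a sum of vectors $\chi^e-\chi^{e'}$ with $c(e)-c(e')\in\{0,\pm\tau\}\subseteq\frac12\mathbb Z$. We replace $D_i$ by these vectors in the spanning set.

After all replacements we choose $M$ again. Now $2|\det M|\,c$ is integral, and the product in (7) has at most $5s$ factors. Using $\xi\le2^\xi$ with $\xi=sd_i/r$, we get

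$$2|\det M|\le2\,(r/s)^{5s}\,2^{s\sum_id_i/r}\le(2r/s)^{5s}.\qquad∎$$

## 5. Lower bounds

We first give a criterion that forces a large coefficient, and then apply it to two constructions.

Let $H$ be a connected multigraph with a set $A_H$ of $N$ red edges. Its edges are partitioned into monochromatic *types*. Each type $Y$ has a weight $w(Y)$, which we assign to all its edges. The *slots* $0,\dots,N-1$ are partitioned into intervals, called *blocks*. Slot $j$ carries a pair $(R_j,B_j)$ of a red and a blue type, and we put $\tau_j:=w(R_j)-w(B_j)$.

A *gap* is a number $k-\frac12$, where $k=N$ or $k$ is the first slot of a block. We abbreviate

$$\langle R,B\rangle:=\min\{w(R)-w(B)-\mu,\,0\}.$$

**Lemma 10.** *Let $Y,Y'$ be types, let $w$ be rational, and assume the following.*

- (C1) *There is a linear function $W$ such that $f_w(\mu)=W(w)+\sum_j\langle R_j,B_j\rangle$ for all $\mu$, and this identity persists under small changes of the type weights.*
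- (C2) *For each block $I$, the vector $(\tau_j)_{j\in I}$ is a convex combination of permutations of $(j)_{j\in I}$.*
- (C3) *Any two edges of the same type are tied at some gap.*
- (C4) *If a function $\eta$ on the types satisfies $\sum_{j\in I}(\eta(R_j)-\eta(B_j))=0$ for all blocks $I$, then $\eta(Y)=\eta(Y')$.*

*Then $\kappa(H,A_H)$ is at least the denominator of $w(Y)-w(Y')$.*

**Proof.** The expression $\sum_j\min\{\tau_j-\mu,0\}$ is concave and symmetric in $\tau$. So (C1) and (C2) give, for $k=0,\dots,N$,

$$f_w(k-\tfrac12)\ge W(w)+\sum_{j<k}(j-k+\tfrac12)=W(w)-k^2/2,$$

with equality at the gaps. A tree with $k$ red edges therefore has weight at least $W(w)+\binom k2$. Thus $y\le w^\top x-W(w)$ is valid. By Lemma 4, the set $\mathcal T$ of all MSTs at gaps consists of tight trees.

At the barycentre of the corresponding vertices, $y$ cannot be increased within $Q(H,A_H)$. So every integral description contains an inequality $\gamma y\le a^\top x+b$ with $\gamma\ge1$ that is tight at this point, and hence for all trees in $\mathcal T$. Put $\eta:=a/\gamma-w$. Then $\eta(T)$ is the same for all $T\in\mathcal T$. By (C3), $\eta$ is constant on each type.

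Differentiating (C1) in direction $\eta$ at a gap $k-\frac12$ shows that the MSTs at this gap satisfy

$$\eta(T)=W(\eta)+\sum_{j<k}\big(\eta(R_j)-\eta(B_j)\big).$$

Comparing consecutive gaps gives the equations in (C4). Hence $\eta(Y)=\eta(Y')$, and $\gamma\,(w(Y)-w(Y'))$ is a difference of two entries of $a$. ∎

**Remark 11.** Let a block have odd length $d$ and centre $p$. Then (C2) holds for it if $d-1$ of its values $\tau_j$ equal $p+\varepsilon$ and the remaining one equals $p-(d-1)\varepsilon$, where $|\varepsilon|\le\frac12$. For $\varepsilon=\pm\frac12$ this vector is the average of all permutations with an extreme entry in a fixed position. The other cases lie between these two.

### 5.1. Two stars

The following construction uses parallel paths whose bottleneck weights form a lower envelope. This device is known from Eppstein's lower bounds for parametric spanning trees [4].

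**Lemma 12.** *Let $k\ge1$ and let $d\ge3$ be odd. There is a connected multigraph $H$ with $O(dk)$ edges and $\kappa(H,A_H)\ge d^k$ whose red edges form two node-disjoint stars, one with $k$ edges and one with at most $4dk$ edges.*

**Proof.** Take nodes $v,v',u_1,\dots,u_k$. The path $v'u_1\cdots u_k$ and the edges from $v$ to all its nodes form a blue fan of type $Y_0$. For each $\ell\in[k]$ add:

- $d$ paths of length two from $v$ to $u_\ell$, whose first edge is red of type $X_\ell$ and whose second edge is blue of type $Y_\ell$;
- two paths of length two from $v$ to $v'$, whose first edge is red of type $U_\ell$ and whose second edge is blue of type $Y_\ell$;
- one red edge $v'u_\ell$ of type $Z_\ell$.

All inner nodes of these paths are new. Write $d=2t+1$, and set $w(Y_0)=0$ and

$$w(X_\ell)=d\ell,\qquad w(U_\ell)=d\ell+d^{1-\ell},$$

$$w(Z_\ell)=d\ell+t+1+d^{-\ell},\qquad w(Y_\ell)=-d(k+\ell)+d^{-\ell}.$$

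The weights increase strictly along $X_1,U_1,Z_1,X_2,\dots$ and decrease strictly along $Y_0,Y_1,\dots$. We use only these orders to compute $f_w$.

*Condition (C1).* Let $\theta(\mu)$ be the least number such that the edges of $w_\mu$-weight at most $\theta(\mu)$ join $v$ to $v'$. By the greedy algorithm, $f_w(\mu)$ is $\theta(\mu)$ plus the MST value of the graph with $v$ and $v'$ identified. We have

$$\begin{aligned}\theta(\mu)&=\min\Big\{w(Y_0),\ \min_\ell\max\{w(U_\ell)-\mu,\,w(Y_\ell)\}\Big\}\\&=w(Y_0)+\sum_\ell\big(\langle U_\ell,Y_{\ell-1}\rangle-\langle U_\ell,Y_\ell\rangle\big).\end{aligned}$$

After the identification, the path edges of the fan can be deleted without changing the MST value, and the remaining graph decomposes at $v$. The two paths containing edges of type $U_\ell$ contribute $2w(Y_\ell)+2\langle U_\ell,Y_\ell\rangle$. The part containing $u_\ell$ contributes

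$$d\,w(Y_\ell)+d\langle X_\ell,Y_\ell\rangle+\min\big\{w(Y_0),\ \max\{w(X_\ell)-\mu,w(Y_\ell)\},\ w(Z_\ell)-\mu\big\}.$$

The last minimum equals $w(Y_0)+\langle X_\ell,Y_0\rangle-\langle X_\ell,Y_\ell\rangle+\langle Z_\ell,Y_\ell\rangle$. Up to a linear function of $w$, the value $f_w(\mu)$ is therefore

$$\sum_\ell\Big(\langle X_\ell,Y_0\rangle+\langle U_\ell,Y_{\ell-1}\rangle+(d-1)\langle X_\ell,Y_\ell\rangle+\langle U_\ell,Y_\ell\rangle+\langle Z_\ell,Y_\ell\rangle\Big).$$

With $p_\ell:=d(k+2\ell)$, we assign these pairs to the following disjoint blocks.

| Block | Pairs |
|---|---|
| $\{d\ell\}$ | $(X_\ell,Y_0)$ |
| $\{d+1\}$ | $(U_1,Y_0)$ |
| $\{p_\ell-d\}$, for $\ell\ge2$ | $(U_\ell,Y_{\ell-1})$ |
| $\{p_\ell-t,\dots,p_\ell+t\}$ | $d-1$ times $(X_\ell,Y_\ell)$, once $(U_\ell,Y_\ell)$ |
| $\{p_\ell+t+1\}$ | $(Z_\ell,Y_\ell)$ |

Let $N:=p_k+t+2\le4dk$. Each unused slot $j<N$ becomes a block of its own. For it we join a new node to $v$ by a red edge of weight $j$ and a blue edge of weight $0$, both of new types. Now $H$ has $N$ red edges and (C1) holds.

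*Condition (C2).* Every singleton block $\{j\}$ has $\tau_j=j$. For the other blocks use Remark 11 with $\varepsilon=-d^{-\ell}$.

*Condition (C3).* We apply Lemma 3(a). At $\mu=-\frac12$, the edges lighter than $Y_0$ are those of the types $Y_1,\dots,Y_k$. Contracting them leaves the 2-connected fan intact, so its edges are tied.

At the gap $\mu=p_\ell-t-\frac12$ we have

$$w(Y_\ell)<w(X_\ell)-\mu<w(U_\ell)-\mu=\theta(\mu)<w(Y_{\ell-1}).$$

The edges lighter than $X_\ell$ join $u_\ell$ to the inner nodes of its $d$ paths and to no other node. So the edges of type $X_\ell$ become parallel. The edges lighter than $U_\ell$ join the inner nodes of the two $U_\ell$-paths to $v'$, but do not join $v'$ to $v$. So the two edges of type $U_\ell$ become parallel as well.

At the gap $\mu=p_\ell+t+\frac32$, the types $X_\ell,U_\ell,Z_\ell$ are lighter than $Y_\ell$, and $\theta(\mu)=w(Y_\ell)$. So all edges of type $Y_\ell$ become parallel edges between the distinct components of $v$ and $v'$. Every remaining type is a single edge.

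*Condition (C4).* After adding a constant we may assume $\eta(Y_0)=0$. The singleton blocks give $\eta(X_\ell)=0$ and $\eta(U_\ell)=\eta(Y_{\ell-1})$. The block centred at $p_\ell$ then gives $d\,\eta(Y_\ell)=\eta(Y_{\ell-1})$. Hence $\eta(Y_k)=\eta(Y_0)$.

Since $w(Y_k)-w(Y_0)$ has denominator $d^k$, Lemma 10 completes the proof. ∎

**Proof of Theorem 2(b).** Put $k:=\lceil s/120\rceil$. Then $k\le\lceil s/2\rceil$ and $k\le r/60$. We first show that $A$ contains two node-disjoint star forests, one with $k$ edges and one with at least $r/5$ edges.

Every forest splits into two star forests according to the parity of the depth. So $A$ contains a star forest $S$ with $|S|\ge r/2$. Let a largest star of $S$ have centre $v$ and $L$ edges.

Suppose that the other stars have at least $k$ edges in total. Collect them one by one until at least $k$ edges are reached, and keep $k$ of these edges. The stars not collected have at least $\max\{L,|S|-k-L\}\ge(|S|-k)/2\ge r/5$ edges.

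Otherwise $L\ge r/2-k$. The set $A\setminus\delta(v)$ has rank at least $s$, so it contains a star forest with $k$ edges. At least $L-2k\ge r/5$ edges of the star at $v$ avoid the nodes of this forest.

Now let $d$ be the largest odd integer not exceeding $r/(20k)$. Then $4dk\le r/5$. By sending the centres of the two star forests to the two centres in Lemma 12, we can map a subset of $A$ onto $A_H$ as required in Lemma 6. Thus $\kappa(K_n,A)\ge d^k$ for $n\ge Cr$.

Finally, $d\ge3$ and $d\ge r/(40k)\ge r/(40s)$, so $d^5\ge81d\ge2r/s$. Hence $d^k\ge(2r/s)^{s/600}$. ∎

### 5.2. Matchings

To approach the bound $3^{m/3}$, almost all slots have to lie in blocks of length three, and each of these blocks has to multiply the denominator by three.

**Proof of Theorem 2(c).** Let $q\ge2$ be even, let $L:=3q+2$, and assume $m\ge(q+1)L$. We show that $\kappa(A)\ge3^{q^2}$. This suffices, because the largest admissible $q$ satisfies $q^2=m/3-O(\sqrt m)$.

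*Types and blocks.* Take red types $U_0,\dots,U_q$ and blue types $Y_0,\dots,Y_q$ with $w(U_i)=Li$ and $w(Y_j)=-3j$. As $q$ is even, the complete bipartite graph on $\{U_1,\dots,U_q\}$ and $\{Y_1,\dots,Y_q\}$ has an Euler tour $Z_0,Z_1,\dots,Z_{q^2}$ with $Z_0=Z_{q^2}=Y_1$. For $\ell=0,\dots,q^2$ add a type $X_\ell$ with the colour of $Z_\ell$ and weight $w(Z_\ell)+3^{-\ell}$.

We fill the slots $0,\dots,m-1$ with the following disjoint blocks.

- The block $\{Li\}$ carries $(U_i,Y_0)$, for $i=0,\dots,q$.
- The block $\{3j\}$ carries $(U_0,Y_j)$, for $j\in[q]$, and the block $\{2\}$ carries $(U_0,X_0)$.
- Let $\ell\in[q^2]$ and $\{Z_{\ell-1},Z_\ell\}=\{U_i,Y_j\}$. The block of length three centred at $Li+3j$ pairs $X_\ell$ once with $X_{\ell-1}$ and twice with $Z_{\ell-1}$.
- Each remaining slot $j$ is a block carrying two new types, a red one of weight $j$ and a blue one of weight $0$.

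Condition (C2) follows from Remark 11 with $\varepsilon=\pm3^{-\ell}$.

For (C4) assume $\eta(Y_0)=0$. The singleton blocks force $\eta$ to vanish on all $U_i$, on all $Y_j$ and on $X_0$. The other blocks then give $3\eta(X_\ell)=\eta(X_{\ell-1})$. So (C4) holds for the types $X_{q^2}$ and $Y_1$, whose weights differ by $3^{-q^2}$.

Since $X_{q^2}$ is blue, every red type that occurs in more than one slot occurs in more than one block.

*The multigraph.* Take a node $v$ and a node $u_j$ for each slot $j$. For each blue type $B$, join the nodes $u_j$ with $B_j=B$ by a path, and join each of them to $v$. All edges of this fan get type $B$.

For each red type $R$, call a node $u_j$ with $R_j=R$ *early* if $j$ lies in the first block containing $R$, and *late* otherwise. Take a path from $v$ through all early nodes, and join its last node to every late node. All edges of this tree get type $R$. The resulting multigraph $H$ has $m$ red edges and at most $2m$ blue edges.

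Every edge at $u_j$ has type $R_j$ or $B_j$, and each of these two types connects $u_j$ to $v$. Consider the edges of $w_\mu$-weight at most some threshold. They join $u_j$ to $v$ if $\min\{w(R_j)-\mu,w(B_j)\}$ is at most the threshold, and otherwise they leave $u_j$ isolated. So for arbitrary type weights

$$f_w(\mu)=\sum_j\min\{w(R_j)-\mu,\ w(B_j)\},$$

which is (C1).

It remains to check (C3). At the gap $-\frac12$ no edge at $u_j$ is lighter than $B_j$. So each blue fan survives the contraction of the edges lighter than it, and it is 2-connected or a single edge.

For a red type $R$ with more than one edge, take the gap after its first block. The edges lighter than $R$ leave the early nodes isolated and join the late nodes to $v$. The tree of type $R$ thus becomes a path from $v$ that is closed by one or more parallel edges. Any two of its edges lie on a common cycle, so they are tied.

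Lemma 10 gives $\kappa(H,A_H)\ge3^{q^2}$. A matching with $m$ edges can be mapped onto any $m$ red edges, so Lemma 6 transfers this bound to $K_n$ for all $n\ge Cm$. ∎
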